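\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{center}
{\large\bf Minimax Cross Entropy Approximation of\\[2pt] Stationary Gaussian Spectra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent\textit{Abstract:} We study how well the minimum reverse cross entropy autoregressive model of order $M$ can be learned from $K$ independent records of length $N$, with no bound on the dynamic range of the spectrum. The process is stationary and Gaussian, and is either circular complex, or real with $K\ge2$. For one complex record and $\max(9,N^{1/3})\le M\le N/64$, the minimax cross entropy per sample over stable autoregressions of order $M$ is of order $M^2/N$, in contrast to Akaike's value $M/N$ for a fixed model. For general $K$, when $M/N\to0$, the minimax risk tends to zero if and only if $M=o(K\sqrt N)$. The upper bound is attained by an explicit, leverage corrected combination of Capon spectra. This estimate does not use $M$, and it competes with the best model of order $M$ for every spectral measure under which a record has a density. If $M$ is even and $4K<M<N$, every fit of order at most $M$, including maximum likelihood, has infinite worst case risk.

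\vspace{9pt}
\noindent\textit{Key words and phrases:} Capon Spectrum, Linear Prediction, Maximum Entropy, Minimax Estimation, Minimum Cross Entropy, Structured Covariance
\end{quotation}

\section{Introduction}

A structured covariance model is fitted to data in the hope that it will be close to the process which produced the data. Liou and Musicus [1] treat the fitting step by minimum cross entropy. They note that the reverse cross entropy (RCE) fit is the maximum likelihood fit of Burg, Luenberger and Wenger [2], that its value is related to model order selection, and that cross entropy also underlies the Capon and maximum entropy spectra. Their criterion is measured against the observed density. Here we measure it against the true process, and ask how small any method can make it for the maximum entropy, or autoregressive, model of order $M$.

The classical answer for one record of length $N$ is Akaike's $M/N$ [3]. The theory for growing order [4,5,6] assumes a spectral density which is bounded above and below, and bounds for Toeplitz covariance estimation such as those of [7] measure error relative to the largest eigenvalue. Neither gives a uniform cross entropy bound for strong, closely spaced sources, which are the main reason for using high resolution methods. There is evidence that such sources change the answer. Wei [8] found that the accumulated error of least squares prediction involves the squared multiplicities of unit roots. Closest to our work, Tu, Frostig and Soltanolkotabi [9] study regression on the $M$-dimensional state of a marginally unstable linear system, from $K\lesssim M$ trajectories. They prove a lower bound of order $M^2/(K^2N)$, with regression coefficients that are decoupled from the dynamics. Their upper bound in this regime is for a finite horizon and assumes diagonalizable dynamics.

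We show that the same quantity $M^2/(K^2N)$ governs the estimation of a stationary Gaussian spectrum. The lower bound holds for every estimator, and already for stable scalar autoregressions. The upper bound needs no mixing, no ergodicity, no bound on the spectrum and no correct model. It requires a nonsingular covariance, and either complex data or at least two real records. The bounds agree up to a constant when $\max(9K,K^2,KN^{1/3})\le M\le N/64$. Section 2 defines the risk, and section 3 gives the algorithm and the results. The proofs are in Appendices A and B.

\section{Problem Statement}

Let $x(t)$ be a zero mean stationary Gaussian process, real or circular complex, with spectral measure $\mu$:
\begin{equation}
\E\,x(t+l)\overline{x(t)}=\int e^{il\theta}\,d\mu(\theta).
\end{equation}
We observe $K$ independent records $x_k(0),\dots,x_k(N-1)$, $k=1,\dots,K$. Our only standing assumption is that the $N\times N$ covariance matrix of a record is nonsingular. In particular, $\mu$ may contain any number of lines of any power. We write $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f\,d\theta$, and say that the process has spectrum $g$ if $d\mu=g\,d\theta/2\pi$. The letters $c$ and $C$ denote positive absolute constants.

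A prediction error filter is a polynomial $A(z)=\sum_lA_lz^l$ with $A_0=1$. Its output is $(A*x)(t)=\sum_lA_lx(t-l)$. Define:
\begin{equation}
\err(A)=\int|A(e^{-i\theta})|^2d\mu,\qquad \sigma_M^2=\min_{\deg A\le M}\err(A).
\end{equation}
Let AR($M$) be the class of stable autoregressive spectra of order at most $M$. These are the reciprocals of strictly positive trigonometric polynomials of degree at most $M$.

The RCE per sample between a true spectrum $g$ and a model $\hat g$ is the Itakura--Saito distance $\av{g/\hat g-1-\log(g/\hat g)}$. (We omit the factor $1/2$ for real data.) The part which depends on the model is $\int d\mu/\hat g+\av{\log\hat g}$, and this makes sense for any $\mu$. Its minimum over AR($M$) is $1+\log\sigma_M^2$, attained by the maximum entropy spectrum. The excess RCE of $\hat g$ over the best model of order $M$ is therefore:
\begin{equation}
D_M(\hat g)=\int\frac{d\mu}{\hat g}+\av{\log\hat g}-1-\log\sigma_M^2 .
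\end{equation}
If the true spectrum is in AR($M$), then $D_M$ is the RCE itself. Minimizing over the scale of $\hat g$ gives the smaller loss:
\begin{equation}
P_M(\hat g)=\log\int\frac{d\mu}{\hat g}+\av{\log\hat g}-\log\sigma_M^2\ \le\ D_M(\hat g).
\end{equation}
For any prediction error filter $A$, Jensen's formula gives
\begin{equation}\label{pred}
P_M\big(|A(e^{-i\theta})|^{-2}\big)\le\log\big(\err(A)/\sigma_M^2\big),
\end{equation}
with equality when $A$ has minimum phase. Our results are thus also statements about linear prediction of a new realization of the process. The minimax risk is:
\begin{equation}
\mathcal R(M,N,K)=\inf_{\hat g}\ \sup_{g\in{\rm AR}(M)}\E\,D_M(\hat g),
\end{equation}
where $\hat g$ ranges over all spectral estimates computed from the records. They need not be autoregressive.

\section{Application to Spectral Estimation}

The following algorithm is for complex records. Let $L=\lceil N/2\rceil$, let $n$ range over the powers of two $1,2,4,\ldots$ which do not exceed $N/2$, and let $m$ be one of these values. Put:
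\begin{equation}
a_n(\theta)=(1,e^{i\theta},\dots,e^{i(n-1)\theta})^T,\qquad b(\theta)=L^{-1/2}(1,e^{i\theta},\dots,e^{i(L-1)\theta})^T .
\end{equation}

\medskip\noindent\textbf{CORRECTED CAPON ALGORITHM}

\begin{enumerate}
\item For each $n$, form the $L\times n$ data matrices and their smoothed covariance:
\begin{equation}
Y_k=L^{-1/2}\big(x_k(l+j)\big)_{0\le l<L,\ 0\le j<n},\qquad R_n=\frac1K\sum_{k=1}^KY_k^HY_k .
\end{equation}

\item Compute the reciprocal Capon spectrum and the leverage correction:
\begin{equation}
\kappa_n(\theta)=a_n^TR_n^{-1}\bar a_n,\qquad
B_n=I-\frac1{K^2}\sum_{k=1}^KY_kR_n^{-1}Y_k^H,\qquad
\beta_n(\theta)=b^HB_nb .
\end{equation}

\item With weights $\pi_n$ proportional to $\min(n/m,\,m/n)^2$ and summing to one, set:
\begin{equation}\label{est}
\frac1{\hat g(\theta)}=\sum_n\pi_n\,\frac{\beta_n(\theta)\,\kappa_n(\theta)}{n}.
\end{equation}
\end{enumerate}

Almost surely each $R_n$ is invertible, because the top $n\times n$ minor of $Y_1$ is a nonzero polynomial in the data. Each term in (\ref{est}) is nonnegative, and the term $n=1$ is almost surely positive at all frequencies. Thus $\hat g$ is an autoregressive spectrum of order less than $N$.

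Given $K\ge2$ real records, combine them in pairs into $\lfloor K/2\rfloor$ complex records $(x+ix')/\sqrt2$. Run the algorithm on these, and replace $1/\hat g$ by its even part.

\begin{theorem}\label{up}
Suppose that the records are complex, or real with $K\ge2$, and have a nonsingular covariance matrix. Then for every $1\le M\le N/64$ the estimate (\ref{est}) satisfies:
\begin{equation}\label{up1}
\E\,D_M(\hat g)\le C\left(\frac{M^2}{K^2N}+\frac Mm+\frac m{KN}\right).
\end{equation}
In particular, if $m$ is the largest power of two not exceeding $\min(KN^{2/3},N/2)$, then for all these $M$:
\begin{equation}\label{up2}
\E\,D_M(\hat g)\le C\left(\frac{M^2}{K^2N}+\frac MN+N^{-1/3}\right).
\end{equation}
\end{theorem}

\begin{theorem}\label{low}
Let the records be real or complex, and let $K\max(9,\log K)\le M\le N/64$. For every spectral estimate $\hat g$, and every estimate $\hat\sigma^2$ of the innovation variance:
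\begin{equation}
\sup_{g\in{\rm AR}(M)}\E\,P_M(\hat g)\ge c\,\frac{M^2}{K^2N},\qquad
\sup_{g\in{\rm AR}(M)}\E\left|\log\frac{\hat\sigma^2}{\sigma_M^2}\right|\ge c\,\frac{M^2}{K^2N}.
\end{equation}
\end{theorem}

\begin{corollary}
Let the records be complex, or real with $K\ge2$.
\begin{enumerate}
\item[(a)] If $\max(9K,K^2,KN^{1/3})\le M\le N/64$, then
\[
c\,\frac{M^2}{K^2N}\le\mathcal R(M,N,K)\le C\,\frac{M^2}{K^2N}.
\]
\item[(b)] Along any sequence with $M\ge1$ and $M/N\to0$, we have $\mathcal R(M,N,K)\to0$ if and only if $M/(K\sqrt N)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), Theorem \ref{low} applies and the first term of (\ref{up2}) dominates the other two. In (b), sufficiency follows from (\ref{up2}). If $M/K\ge\epsilon\sqrt N$ along a subsequence, then $K\le\sqrt N/\epsilon$ there, so Theorem \ref{low} eventually applies and gives $\mathcal R\ge c\epsilon^2$.
\end{proof}

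The estimate (\ref{est}) has a higher order than the model with which it competes. The next result shows that this is necessary.

\begin{theorem}\label{proper}
Let the records be real or complex, and let $M$ be even with $4K<M<N$. For every rule which returns a prediction error filter $\hat A$ of degree at most $M$:
\begin{equation}
\sup_{g\in{\rm AR}(M)}\E\log\big(\err(\hat A)/\sigma_M^2\big)=\infty .
\end{equation}
Consequently $\sup_{g\in{\rm AR}(M)}\E\,D_M(\hat g)=\infty$ for every estimate $\hat g$ with values in {\rm AR}$(M)$.
\end{theorem}

This covers the Yule--Walker, Burg, least squares and maximum likelihood fits of order $M$, however long the records are.

It is useful to read these results as statements about model order. For one complex record, (\ref{up2}) gives:
\begin{equation}
\E\left[\int\frac{d\mu}{\hat g}+\av{\log\hat g}\right]\le1+\min_{1\le M\le N/64}\left\{\log\sigma_M^2+C\,\frac{M^2}N\right\}+CN^{-1/3}.
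\end{equation}
No order is selected by the algorithm. By Theorem \ref{low}, no method satisfies such a bound for all $\mu$ with $M^2/N$ replaced by the Akaike penalty $M/N$, or by the description length penalty $(M\log N)/N$.

The reason for the square can be described informally. The frequencies of a tight cluster of about $M$ very strong lines cannot be known exactly. Their uncertainty hides a polynomial trend of degree about $M/K$ in each filtered record. Behind this trend, the spectrum can change by a factor $e^{cM/K}$, on a band of width about $M/(KN)$, without being detected. The cross entropy pays the logarithm of the factor times the width of the band. In the algorithm, $\beta_n$ becomes small on such a band, and Lemma \ref{mahler} shows that it never costs more than this order.

Several ingredients have a history. The function $1/\kappa_n$ is Capon's spectrum [10], and Burg [11] showed that for exact correlations its reciprocal is a sum of reciprocal maximum entropy spectra. With a single row ($L=1$, $K>n$), $\beta_n$ would reduce to the constant $1-n/K$, which is the Wishart bias correction that follows from the law of Capon and Goodman [12]. Lemma \ref{stein} is an inequality of Stein--Haff type [13] for dependent rows. The matrix $K(I-B_n)$ is a partial trace of the hat matrix, like the interaction matrix of Bellec and Romon in multi-task regression (see [14]). The interpolating polynomials in Lemma \ref{mahler} are of the kind used for clustered Vandermonde matrices [15].

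\section{Conclusion}

For stationary Gaussian data, complex or with at least two real records, and for $M=o(N)$, the minimum cross entropy model of order $M$ can be learned uniformly exactly when $M=o(K\sqrt N)$. One explicit estimate does this for all spectra with nonsingular covariance. It attains the minimax rate $M^2/(K^2N)$ in the range of part (a) of the Corollary. Two cases are not settled here. Outside that range our bounds need not match; for one complex record and $9\le M<N^{1/3}$, Theorem \ref{low} and (\ref{up1}) leave the risk between the orders $M^2/N$ and $\sqrt{M/N}$. For a single real record we have proved the lower bounds only.

\appendix

\section{Derivation of the Upper Bound}

Until the last paragraph the records are complex. Fix $n$ and let $S=KR_n=\sum_kY_k^HY_k$. Since $0\preceq Y_kS^{-1}Y_k^H\preceq I$ and $\av{bb^H}=I/L$:
\begin{equation}\label{Bfacts}
0\preceq B_n\preceq I,\qquad \tr(I-B_n)=\frac nK,\qquad\av{1-\beta_n}=\frac n{KL}.
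\end{equation}

\begin{lemma}\label{stein}
$\E\int\beta_n\kappa_n\,d\mu\le n$.
\end{lemma}

\begin{proof}
Write $Y_k=\sum_\alpha\xi_{k\alpha}G_\alpha$, with fixed matrices $G_\alpha$ and independent standard circular Gaussian variables $\xi_{k\alpha}$. For any fixed $n\times n$ matrix $X$, stationarity gives:
\begin{equation}\label{second}
\sum_\alpha G_\alpha XG_\alpha^H=\E\,Y_kXY_k^H=\int(a_n^TX\bar a_n)\,bb^H\,d\mu .
\end{equation}
Now let $X=(S+\epsilon I)^{-1}$ with $\epsilon>0$. Then:
\[
n\ge\tr(XS)=\sum_{k,\alpha}\bar\xi_{k\alpha}\tr(XG_\alpha^HY_k).
\]
We use Gaussian integration by parts, $\E[\bar\xi F]=\E[\partial F/\partial\xi]$. It applies because the functions here are smooth, and they and their derivatives have polynomial growth. The derivative $\partial/\partial\xi_{k\alpha}$ sends $Y_k$ to $G_\alpha$, $Y_k^H$ to zero, and $X$ to $-XY_k^HG_\alpha X$. Hence:
\[
\frac{\partial}{\partial\xi_{k\alpha}}\tr(XG_\alpha^HY_k)=\tr\big\{(I-Y_kXY_k^H)\,G_\alpha XG_\alpha^H\big\}.
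\]
Sum over $k$ and $\alpha$. Since $\sum_k(I-Y_kXY_k^H)\succeq KB_n$, the equality of the outer expressions in (\ref{second}) gives
\[
n\ge\E\int\beta_n\cdot K\,a_n^TX\bar a_n\,d\mu .
\]
As $\epsilon\downarrow0$, $K\,a_n^TX\bar a_n$ increases to $\kappa_n$, and monotone convergence finishes the proof.
\end{proof}

The next lemma bounds the cost of the correction. It is deterministic.

\begin{lemma}\label{mahler}
Let $B$ be $L\times L$ with $0\preceq B\preceq I$ and $\tr(I-B)=s\le L/8$. Then $\beta=b^HBb$ satisfies $\av{-\log\beta}\le C(s+s^2)/L$.
\end{lemma}

\begin{proof}
Let $F(\delta)$ be the measure of $\{\beta<\delta\}$ under $d\theta/2\pi$. Since $\min(-\log\beta,\log2)\le2(1-\beta)$ and $\av{1-\beta}=s/L$:
\begin{equation}\label{layer}
\av{-\log\beta}\le\frac{2s}L+\int_{\log2}^\infty F(e^{-t})\,dt,\qquad F(1/2)\le\frac{2s}L .
\end{equation}
Let $d$ be the number of eigenvalues of $B$ below $1/2$, so $d\le2s\le L/4$. If $d=0$ the integral vanishes. Otherwise we show that
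\begin{equation}\label{level}
F(\delta)\le64e\,\frac sL\,\delta^{1/(2d)}\qquad(0<\delta\le1/2).
\end{equation}
Substituting this in (\ref{layer}) proves the lemma.

Suppose $F=F(\delta)>0$. Choose points $\theta_0,\dots,\theta_d$, in cyclic order in the closure of $\{\beta<\delta\}$, which divide that set into $d+1$ parts of equal measure. Some nontrivial combination $y=\sum_j\gamma_jb(\theta_j)$ is orthogonal to the $d$ eigenvectors with eigenvalues below $1/2$. Relabel cyclically and rescale so that $\gamma_0=1\ge|\gamma_j|$. Then:
\begin{equation}\label{ysmall}
\tfrac12\|y\|^2\le\|B^{1/2}y\|^2\le(d+1)^2\delta .
\end{equation}

For a lower bound on $\|y\|$, put $z_j=e^{i\theta_j}$. For $j\ge1$ let $\rho_j\in(0,\pi]$ be the arc distance from $\theta_j$ to $\theta_0$, and let $j'=\min(j,d+1-j)$. By construction $\rho_j\ge\pi Fj'/d$. Let $k_*=\lfloor L/(2d)\rfloor\ge L/(4d)$ and $k_j=\min(k_*,\lfloor\pi/\rho_j\rfloor)$. With $L'=\lceil L/2\rceil$, define:
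\[
u(z)=\frac1{L'}\sum_{l<L'}(z/z_0)^l\ \prod_{j=1}^d\frac{z^{k_j}-z_j^{k_j}}{z_0^{k_j}-z_j^{k_j}} .
\]
We have $\min(k_*\rho_j,\pi/2)\le k_j\rho_j\le\pi$. On the unit circle, the $j$th factor is therefore at most
\[
\frac\pi{k_j\rho_j}\le\max\left(2,\frac{4d^2}{LFj'}\right)\le\frac{Xd}{j'},\qquad\text{where } X=\max\left(2,\frac{4d}{LF}\right).
\]
Also $\prod_jd/j'\le(2d)^d/d!\le(2e)^d$. By Parseval's identity, the coefficient vector of $u$ satisfies $L\|u\|^2\le2(2eX)^{2d}$.

The degree of $u$ is less than $L$, with $u(z_0)=1$ and $u(z_j)=0$ for $j\ge1$. Thus $u^Ty=L^{-1/2}$, and (\ref{ysmall}) gives $1\le4(d+1)^2\delta\,(2eX)^{2d}$. Since $2(d+1)\le4^d$, this implies $1\le8eX\delta^{1/(2d)}$.

If $X=4d/(LF)$, this inequality and $d\le2s$ give (\ref{level}). If $X=2$, it gives $\delta^{1/(2d)}\ge1/(16e)$, and (\ref{level}) follows from $F\le2s/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{up}]
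Write $Q=1/\hat g$. Let $\phi$ be the optimal filter of order $M$, with its coefficients conjugated, divided by $\sigma_M$. Evaluating it at $e^{i\theta}$, we have $\int|\phi|^2d\mu=1$ and $\av{\log|\phi|^2}\ge-\log\sigma_M^2$. Lemma \ref{stein} gives $\E\int Q\,d\mu\le1$. Therefore:
\begin{equation}\label{start}
\E\,D_M(\hat g)\le\E\av{\log(|\phi|^2/Q)}.
\end{equation}

Let $n_0$ be the least power of two with $n_0\ge2M$, so $n_0<4M$. For $n\ge n_0$ consider the polynomial
\[
p_\theta(z)=\phi(z)\,\frac1{n-M}\sum_{j<n-M}(ze^{-i\theta})^j .
\]
Its degree is less than $n$, and $p_\theta(e^{i\theta})=\phi(e^{i\theta})$. Put $W_n(\theta)=n\,p_\theta^HR_np_\theta$. Every coefficient vector $p$ satisfies $|a_n^Tp|^2\le\kappa_n\,p^HR_np$, and $\E\,p^HR_np=\int|p|^2d\mu$ when $p$ is fixed. Hence:
\begin{equation}\label{W}
\frac{\kappa_n}n\ge\frac{|\phi|^2}{W_n},\qquad\E\av{W_n}=\frac n{n-M}\le1+\frac{2M}n .
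\end{equation}
Let $\Pi=\sum_{n\ge n_0}\pi_n$. Let $\bar\beta$ and $\bar W$ be the averages of $\beta_n$ and $W_n$ over $n\ge n_0$, with weights $\pi_n/\Pi$. By (\ref{W}), the Cauchy--Schwarz inequality and $\beta_n\le1$, we have $Q/|\phi|^2\ge\Pi\bar\beta^2/\bar W$. So (\ref{start}) becomes:
\begin{equation}\label{three}
\E\,D_M(\hat g)\le-\log\Pi+\E\av{\log\bar W}+2\,\E\av{-\log\bar\beta}.
\end{equation}

We bound the three terms in turn. The sum of the unnormalized weights lies between $1$ and $5/3$. If $n_0\le m$, then $\Pi\ge3/5$ and $1-\Pi\le(n_0/m)^2/3$. If $n_0>m$, then $\Pi\ge\frac35(m/n_0)^2$. In both cases $-\log\Pi\le2n_0/m\le8M/m$.

The weights $\pi_n/\Pi$ fall by a factor of $4$ at each step away from $m_*=\max(m,n_0)$. By Jensen's inequality and (\ref{W}):
\[
\E\av{\log\bar W}\le2M\sum_{n\ge n_0}\frac{\pi_n}{\Pi\,n}\le C\,\frac Mm .
\]

For the last term, let $\Pi_n$ be the total weight of the orders from $n_0$ to $n$, and let $\bar\beta_n$ be the weighted average of the corresponding $\beta$'s. For $n>n_0$ and $t=\pi_n/\Pi_n$, the inequality of the arithmetic and geometric means gives:
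\[
\bar\beta_n=(1-t)\bar\beta_{n/2}+t\beta_n\ge\bar\beta_{n/2}\,(1-t+t\beta_n)\ge\bar\beta_{n/2}\,(1-t)^{1-\beta_n}.
\]
Here $1-t=\Pi_{n/2}/\Pi_n$. Iterating and using (\ref{Bfacts}):
\[
\av{-\log\bar\beta}\le\av{-\log\beta_{n_0}}+\frac1{KL}\sum_{n>n_0}n\log\frac{\Pi_n}{\Pi_{n/2}} .
\]
The ratio $\Pi_n/\Pi_{n/2}$ is at most $5$ for $n\le m_*$, and at most $1+(m_*/n)^2$ for $n>m_*$. The sum is therefore at most $Cm_*$. Lemma \ref{mahler} applies to $B_{n_0}$, with $s=n_0/K\le4M\le L/8$. Thus:
\[
\av{-\log\bar\beta}\le C\left(\frac{M^2}{K^2N}+\frac{M+m}{KN}\right).
\]
Since $M/(KN)\le M/m$, (\ref{three}) proves (\ref{up1}). For the stated choice of $m$ we have $m/(KN)\le N^{-1/3}$ and
\[
\frac Mm\le\frac{4M}N+\frac{2M}{KN^{2/3}}\le\frac{4M}N+\frac{M^2}{K^2N}+N^{-1/3},
\]
which proves (\ref{up2}).

For real data, $\mu$ is even and $(x+ix')/\sqrt2$ is circular with the same spectral measure. Taking the even part of $Q$ preserves $\int Q\,d\mu$ and does not decrease $\av{\log Q}$. Since $\lfloor K/2\rfloor\ge K/3$, only the constants change.
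\end{proof}

\section{Derivation of the Lower Bounds}

All spectra in this appendix are even. Then $K$ complex records are equivalent to $2K$ independent real records, and $K$ real records are a subset of these. We may therefore give the estimator $2K$ real records. Total variation distance, with values in $[0,1]$, is written TV.

We use one elementary fact. If a random vector has a density, and a sequence of maps tends to the identity in $C^1$ on compact sets, then the laws of its images converge to its own law in TV. This follows from the change of variables formula for continuous densities of compact support, and from $L^1$ approximation in general.

The first lemma says that a large uncertain signal hides the part of the noise which is tangent to it.

\begin{lemma}\label{mask}
Let $\nu$ have a density on an open subset of $\R^r$. Let $f$ be a smooth map from this set to $\R^n$, whose derivative $f'(\nu)$ has rank $r$ almost surely. Under each of two hypotheses, which give $\nu$ the same law, let $\eta\in\R^n$ have a conditional density given $\nu$. Let $T(\nu)$ be the TV distance between the two conditional laws of $\eta$ modulo the range of $f'(\nu)$. Then, as $\lambda\to\infty$, the TV distance between the two laws of $\lambda f(\nu)+\eta$ has upper limit at most $\E\,T(\nu)$.
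\end{lemma}

\begin{proof}
By convexity of TV and a countable partition, we may assume that $\nu$ lies in a small ball near which $(\nu,v)\mapsto f(\nu)+Uv$ is a diffeomorphism for small $v$. Here $U$ is a fixed $n\times(n-r)$ matrix. Let $(\Phi,\Psi)$ be the inverse map, and put:
\[
\tilde\nu=\Phi\big(f(\nu)+\eta/\lambda\big),\qquad\tilde v=\lambda\Psi\big(f(\nu)+\eta/\lambda\big).
\]
These are defined with probability tending to one, and then the observation equals $\lambda f(\tilde\nu)+U\tilde v$. Decompose $\eta=f'(\nu)p+Uv$. By Taylor's formula, the map $(\nu,p,v)\mapsto(\tilde\nu,p,\tilde v)$ tends to the identity in $C^1$ on compact sets. Under each hypothesis, the law of $(\tilde\nu,\tilde v)$ therefore tends in TV to that of $(\nu,v)$. The two laws of $(\nu,v)$ are at distance $\E\,T(\nu)$.
\end{proof}

\noindent\textbf{A cluster of strong lines.} Fix $r$ with $2r<N$, a small $\Delta>0$, and an even autoregressive spectrum $u$. Draw frequencies $\nu_j=\Delta\tau_j$, with $\tau_1,\dots,\tau_r$ independent and uniform on $(1,2)$. Define:
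\begin{equation}\label{family}
\begin{gathered}
A_\nu(z)=\prod_{j=1}^r(1-2z\cos\nu_j+z^2),\qquad
A_{\nu,\lambda}(z)=\prod_{j=1}^r(1-2\varrho_jz\cos\nu_j+\varrho_j^2z^2),\\
g=u/|A_{\nu,\lambda}|^2,
\end{gathered}
\end{equation}
where $\varrho_j=1-\min(\Delta,d_j/\lambda^2)$. The spectrum $g$ is stable autoregressive, and its order is $2r$ plus the order of $u$. As $\lambda\to\infty$, the Poisson kernel formula shows that $\lambda^{-2}g\,d\theta/2\pi$ converges weakly to point masses at the $\pm\nu_j$. The mass at $\pm\nu_j$ is a positive multiple of $1/d_j$. Choose $d_j=d_j(\nu,u)>0$ so that each mass is $1/4$.

For fixed $\nu$, describe a record by the invertible linear coordinates
\[
\big(x(t)/\lambda\big)_{0\le t<2r},\qquad\big((A_\nu*x)(t)\big)_{2r\le t<N}.
\]
The covariance of the first block tends to that of the limiting line spectrum, which is a nonsingular $2r\times2r$ matrix. The second block differs from $A_{\nu,\lambda}*x$, which has spectrum $u$, by a term of root mean square size $O(\lambda^{-2})O(\lambda)$. The covariances between $x/\lambda$ and $A_{\nu,\lambda}*x$ are at most $\lambda^{-1}\av{u/|A_{\nu,\lambda}|}=O(\lambda^{-1}\log\lambda)$. So the coordinates converge in TV to two independent nonsingular Gaussian blocks.

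It follows, by dominated convergence over $\nu$, that up to a TV error which vanishes as $\lambda\to\infty$ we may replace the records by:
\begin{equation}\label{ideal}
x_k=\lambda F_k+G_\nu y_k,\qquad F_k(t)=\sum_{j=1}^r\re(\xi_{kj}e^{i\nu_jt}),\qquad k=1,\dots,2K .
\end{equation}
Here the $\xi_{kj}$ are standard circular Gaussian, the $y_k(t)$, $2r\le t<N$, are real Gaussian records with spectrum $u$, and all are independent of each other and of $\nu$. The sequence $G_\nu y$ is the solution of $A_\nu*x=y$ which vanishes for $t<2r$.

Let $\alpha=(F_k(t))_{k\le2K,\,t<2r}$ be the scaled initial values. They are observed exactly, and the law of $(\nu,\alpha)$ depends on neither $u$ nor $\lambda$. Given $\alpha$, the vector $\nu$ has a density. The remaining samples are $\lambda f(\nu)+G_\nu y$, where $f(\nu)$ continues $\alpha$ by the recurrence $A_\nu*F=0$.

Differentiating the recurrence with $\alpha$ fixed gives $\partial_jf=-G_\nu\big((\partial_jA_\nu)*F\big)$, where $\partial_j=\partial/\partial\nu_j$. The filter $\partial_jA_\nu$ annihilates every sinusoid except the $j$th, whose complex amplitude it multiplies by some $\gamma_j\ne0$. Thus:
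\begin{equation}\label{tangent}
(\partial_jA_\nu)*F=|\gamma_j|\,v_j,\qquad v_j=\big(\re(\zeta_{kj}e^{i\nu_jt})\big)_{k\le2K,\ 2r\le t<N},
\end{equation}
where the $\zeta_{kj}=\xi_{kj}\gamma_j/|\gamma_j|$ are again independent standard circular variables, independent of $\nu$. Observing $G_\nu y$ modulo the range of $f'(\nu)$ is the same as observing $y$ modulo the real span $V$ of $v_1,\dots,v_r$.

\begin{lemma}\label{poly}
Let $r=2Ks$ for an integer $s\le N-2r$. For each $\Delta$, $V$ has dimension $r$ almost surely. For almost every $(\tau,\zeta)$, $V$ converges as $\Delta\to0$ to the space in which each of the $2K$ records is a real polynomial in $t$ of degree less than $s$.
\end{lemma}

\begin{proof}
Expand:
\[
v_j(k,t)=\sum_{l\ge0}\frac{(\Delta t)^l}{l!}\,\tau_j^l\re(i^l\zeta_{kj}).
\]
Let $Z$ be the $r\times r$ matrix with entry $\tau_j^l\re(i^l\zeta_{kj})$ in row $(k,l)$, $l<s$, and column $j$. Its columns evaluate $r$ linearly independent polynomials at independent points which have a density. So $Z$ is almost surely invertible. Multiply the matrix $(v_1,\dots,v_r)$ on the right by $Z^{-1}$, and multiply column $(k,l)$ of the result by $l!\,\Delta^{-l}$. This column is then $t^l$ in record $k$ and zero in the other records, up to an error $O(\Delta^{s-l})$. This proves the convergence. It also shows that some $r\times r$ minor of $(v_1,\dots,v_r)$ is a nonzero real analytic function of $(\nu,\zeta)$, which proves the first claim.
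\end{proof}

\begin{proof}[Proof of Theorem \ref{low}]
Set:
\[
q=\left\lfloor\frac M{8K+1}\right\rfloor,\qquad s=2q,\qquad r=2Ks,\qquad w=\frac{q}{4eN}\,K^{-1/(4q)} .
\]
The assumptions give $q\ge1$ and $q\ge M/(18K)\ge(\log K)/18$. Hence:
\begin{equation}\label{qw}
qw\ge c\,\frac{M^2}{K^2N}.
\end{equation}
Let $\chi(\theta)=|1-e^{i\theta}|$. Under hypothesis $h=0$ or $1$, draw $g$ from (\ref{family}) with $u=u_h$, where:
\[
u_0=\frac1{\chi^{2q}+(w/4)^{2q}},\qquad u_1=\frac1{\chi^{2q}+w^{2q}} .
\]
The order of $g$ is $2r+q\le M$. We show that the hypotheses cannot be reliably distinguished, and then that no estimate suits both.

Observing $y_k$ modulo polynomials of degree less than $s$ is the same as observing its $s$th differences. These form a record of length $N'=N-2r-s$ with spectrum $\chi^{4q}u_h$, and
\begin{equation}\label{close}
\chi^{2q}-w^{2q}\le\chi^{4q}u_h\le\chi^{2q}.
\end{equation}
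Let $T_h$ and $T$ be the $N'\times N'$ covariance matrices for the spectra $\chi^{4q}u_h$ and $\chi^{2q}$. The second is the covariance of the $q$th differences of white noise. So $T\succeq\nabla\nabla^T$, where $\nabla$ is the square lower triangular Toeplitz matrix with symbol $(1-z)^q$. The nonzero entries of $\nabla^{-1}$ are $\binom{j+q-1}{q-1}$ with $j<N'$, and these are at most $N^{q-1}/(q-1)!$. Therefore:
\[
\tr T^{-1}\le\left(\frac{N^q}{(q-1)!}\right)^2\le\left(\frac{2eN}q\right)^{2q}.
\]
By (\ref{close}), $I-T^{-1/2}T_hT^{-1/2}$ is positive semidefinite, with trace at most $w^{2q}\tr T^{-1}\le1/(4\sqrt K)$. Since $-t-\log(1-t)\le t^2$ on $[0,1/2]$, the Kullback divergence of $2K$ records with covariance $T_h$ from $2K$ records with covariance $T$ is at most $1/16$. By Pinsker's inequality and the triangle inequality, the differenced data under the two hypotheses are within $\sqrt2/4$ in TV.

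The TV distance between two fixed nonsingular Gaussian laws, taken modulo a subspace of given dimension, is continuous in the subspace. Apply Lemma \ref{mask} to (\ref{ideal}), conditionally on $\alpha$, and then Lemma \ref{poly} with dominated convergence. Since $\sqrt2/4<1/2$, for all small enough $\Delta$ we can choose $\lambda$ so large that
\begin{equation}\label{tv}
{\rm TV}(\mathbb P_0,\mathbb P_1)\le1/2,
\end{equation}
where $\mathbb P_h$ is the law of the actual records under hypothesis $h$, averaged over $\nu$.

Next let $g_0$ and $g_1$ be any spectra which can be drawn under the two hypotheses, possibly with different $\nu$. On the band $I_1=\{w/8\le|\theta|\le w/4\}$ we have $u_0/u_1\ge16^q/2$. On $I_2=\{\chi\ge w\}$ we have $u_0/u_1\le2$. Both sets have normalized measure at least $w/(8\pi)$. On both, $|A_{\nu,\lambda}|/\chi^{2r}\to1$ as $\Delta\to0$, uniformly in $\theta$, $\nu$ and $\lambda$. For small $\Delta$, then:
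\begin{equation}\label{gap}
\inf_{I_1}\,(g_0/g_1)\ge2^q\,\sup_{I_2}\,(g_0/g_1).
\end{equation}

Given an estimate $\hat g$ with finite losses, put $\psi_h=(g_h/\hat g)/\av{g_h/\hat g}$. When $g_h$ is the true spectrum, $\log\sigma_M^2=\av{\log g_h}$, and so $P_M(\hat g)=\av{\psi_h-1-\log\psi_h}\ge0$. Minimizing over a common scale factor shows that, at each frequency,
\[
\sum_{h=0}^1(\psi_h-1-\log\psi_h)\ge2\log\cosh\left(\tfrac12\log\frac{\psi_0}{\psi_1}\right).
\]
Now $\psi_0/\psi_1$ is a constant multiple of $g_0/g_1$. By (\ref{gap}), $|\log(\psi_0/\psi_1)|\ge\frac q2\log2$ on all of $I_1$ or on all of $I_2$. The two losses therefore sum to at least $cqw$, for every $\hat g$, $g_0$ and $g_1$.

Take the infimum over $g_0$ and $g_1$, and integrate against $\min(d\mathbb P_0,d\mathbb P_1)$, which has mass at least $1/2$ by (\ref{tv}). The average risk under one of the hypotheses is at least $cqw/4$. With (\ref{qw}), this proves the first claim.

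Under hypothesis $h$, $\log\sigma_M^2=\av{\log u_h}$, because $A_{\nu,\lambda}$ has minimum phase. Since $u_0\ge u_1$ everywhere, the bound on $I_1$ gives $\av{\log(u_0/u_1)}\ge cqw$. The same integration proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{proper}]
Use (\ref{family}) with $r=M/2>2K$ and $u=1$, so that $\sigma_M^2=1$. On polynomials of degree at most $M$ which vanish at zero, define the norm:
\[
\|p\|_\nu^2=\frac14\sum_{j=1}^r\big(|p(e^{i\nu_j})|^2+|p(e^{-i\nu_j})|^2\big).
\]
Fix $H>2$, and say that $\hat A$ \emph{fits} $\nu$ if $\lambda\|\hat A-A_\nu\|_\nu\le H$. By orthogonality of the innovation to the past,
\[
\err(\hat A)=1+\av{|\hat A-A_{\nu,\lambda}|^2g}.
\]
The quadratic form $\lambda^{-2}\av{|p|^2g}$ tends to $\|p\|_\nu^2$, and $A_{\nu,\lambda}-A_\nu=O(\lambda^{-2})$. So for fixed $\nu$ and large $\lambda$, every filter which does not fit $\nu$ has error at least $H^2/2$. We show that under (\ref{ideal}) the probability of a fit is at most $2/3$, when $\Delta$ is small and then $\lambda$ is large.

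Let $\epsilon$ be the minimum of $\|\sum_jp_jv_j\|$ over unit vectors $p\in\R^r$. As $\Delta\to0$, each $v_j$ tends to a vector which is constant within each record. Since $r>2K$, these limits are linearly dependent, so $\epsilon\to0$ for every $(\tau,\zeta)$. Also, for $\delta\in\R^r$,
\[
\Big\|\sum_j\delta_j\,\partial_jA_\nu\Big\|_\nu^2=\frac12\sum_j\delta_j^2|\gamma_j|^2 .
\]

Fix $\Delta$ and condition on $\alpha$. We can partition the range of $\nu$, up to a null set, into countably many pieces, on each of which some constant $\delta\in\R^r$ satisfies:
\begin{equation}\label{shift}
\Big\|\sum_j\delta_j\,\partial_jA_\nu\Big\|_\nu>2H,\qquad\Big\|\sum_j\delta_j|\gamma_j|v_j\Big\|\le3H\epsilon+\Delta .
\end{equation}
Indeed, at a given point take $\delta_j=3Hp_j/|\gamma_j|$ with $p$ a minimizer. Both inequalities then hold nearby by continuity.

On one piece, set $\tilde\nu=\nu+\delta/\lambda$ and $\tilde y=A_{\tilde\nu}*x$. The triple $(\tilde\nu,\alpha,\tilde y)$ generates exactly the same records as $(\nu,\alpha,y)$. By (\ref{tangent}), as $\lambda\to\infty$ the map $(\nu,y)\mapsto(\tilde\nu,\tilde y)$ tends, in $C^1$ on compact sets, to the diffeomorphism
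\[
(\nu,y)\mapsto\Big(\nu,\ y+\sum_j\delta_j|\gamma_j|v_j\Big).
\]
The vector $y$ is standard Gaussian, and shifting it changes its law in TV by at most the length of the shift. Summing over the pieces and averaging over $\alpha$ gives:
\[
\Pr(\hat A\text{ fits }\tilde\nu)\ge\Pr(\hat A\text{ fits }\nu)-\E\min(1,\,3H\epsilon+\Delta)-o(1).
\]
By the first inequality in (\ref{shift}), the probability that some filter fits both $\nu$ and $\tilde\nu$ tends to zero. Hence:
\[
\limsup_{\lambda\to\infty}\ \Pr(\hat A\text{ fits }\nu)\le\tfrac12+\tfrac12\,\E\min(1,\,3H\epsilon+\Delta),
\]
and the right side is below $2/3$ for small $\Delta$.

For the actual autoregressions and large $\lambda$, we therefore have $\err(\hat A)\ge H^2/2$ with probability at least $1/4$. Since always $\err(\hat A)\ge1$, the worst case risk is at least $\frac14\log(H^2/2)$, and $H$ was arbitrary. Finally, an estimate in AR($M$) is proportional to $|\hat A|^{-2}$ for a minimum phase filter $\hat A$ of degree at most $M$. The last claim follows from the equality case of (\ref{pred}) and $D_M\ge P_M$.
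\end{proof}

\section*{References}

\begin{enumerate}
\renewcommand{\labelenumi}{[\arabic{enumi}]}
\item C.-Y. Liou and B. R. Musicus, Cross entropy approximation of structured covariance matrices, arXiv preprint, August 2006.
\item J. P. Burg, D. G. Luenberger and D. L. Wenger, Estimation of structured covariance matrices, \emph{Proc. IEEE} 70 (1982), 963--974.
\item H. Akaike, Statistical predictor identification, \emph{Ann. Inst. Statist. Math.} 22 (1970), 203--217.
\item K. N. Berk, Consistent autoregressive spectral estimates, \emph{Ann. Statist.} 2 (1974), 489--502.
\item R. Shibata, Asymptotically efficient selection of the order of the model for estimating parameters of a linear process, \emph{Ann. Statist.} 8 (1980), 147--164.
\item A. Goldenshluger and A. Zeevi, Nonasymptotic bounds for autoregressive time series modeling, \emph{Ann. Statist.} 29 (2001), 417--444.
\item Y. C. Eldar, J. Li, C. Musco and C. Musco, Sample efficient Toeplitz covariance estimation, arXiv:1905.05643.
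\item C. Z. Wei, Adaptive prediction by least squares predictors in stochastic regression models with applications to time series, \emph{Ann. Statist.} 15 (1987), 1667--1682.
\item S. Tu, R. Frostig and M. Soltanolkotabi, Learning from many trajectories, arXiv:2203.17193.
\item J. Capon, High-resolution frequency-wavenumber spectrum analysis, \emph{Proc. IEEE} 57 (1969), 1408--1418.
\item J. P. Burg, The relationship between maximum entropy spectra and maximum likelihood spectra, \emph{Geophysics} 37 (1972), 375--376.
\item J. Capon and N. R. Goodman, Probability distributions for estimators of the frequency-wavenumber spectrum, \emph{Proc. IEEE} 58 (1970), 1785--1786.
\item L. R. Haff, An identity for the Wishart distribution with applications, \emph{J. Multivariate Anal.} 9 (1979), 531--544.
\item K. Tan, G. Romon and P. C. Bellec, Noise covariance estimation in multi-task high-dimensional linear models, arXiv:2206.07256.
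\item W. Li and W. Liao, Stable super-resolution limit and smallest singular value of restricted Fourier matrices, \emph{Appl. Comput. Harmon. Anal.} 51 (2021), 118--156.
\end{enumerate}

\end{document}
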